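\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{\LARGE Safe Zeroth-Order Optimization Using Randomized Linear Programs: Sample Complexity Sublinear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
To optimize a smooth nonconvex black-box problem with $d$ variables using only feasible samples, the SZO-LP method of Guo et al.\ spends at least $d$ samples on every step. This paper introduces a randomized variant, SZO-RLP, whose sample complexity is sublinear in $d$ without any sparsity assumption. All its samples are feasible. Almost surely, every accumulation point is a Fritz John point, and hence a KKT point under the Mangasarian--Fromovitz condition. With high probability, the method reaches a Fritz John residual $\eta$ in the maximum norm, which is the norm certified by SZO-LP, within
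$\tilde O(\min\{r^{2/3}d^{1/3},\,d^{1/2},\,\eta^{-1}\}\,\eta^{-2})$
samples, where $r-1$ bounds the number of near-active constraints. We also prove that for $d\gtrsim\eta^{-5}$ every randomized method, safe or not, needs $\Omega(\eta^{-3})$ exact function values. In that range SZO-RLP is optimal up to one logarithmic factor.
\end{abstract}

\section{Introduction}

When a controller is tuned on hardware, or set-points are adjusted in a running power network, the cost and the constraints may be available only through experiments. Each experiment takes time, and an infeasible one can damage the system. Safe zeroth-order methods address this situation by using function values at feasible points only. Their main cost is the number of samples, and we study how this number grows with the number $d$ of decision variables.

SafeOpt \cite{sui} expands a certified feasible region through a global search, which becomes expensive as $d$ grows. LB-SGD \cite{lbsgd} works locally by descending a logarithmic barrier, at the price of short steps near the boundary. For exact measurements, SZO-QQ \cite{qq} solves convex quadratically constrained subproblems and finds an $\eta$-KKT pair in $O(\eta^{-2})$ iterations. It rebuilds all gradients by finite differences in each iteration, so its sample bound is at least of order $d\eta^{-2}$.

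Guo, Wang, Jiang, Kamgarpour and Ferrari-Trecate \cite{lp} obtained cheaper subproblems with SZO-LP, a feasible-direction method in the tradition of Zoutendijk \cite{zout}. Their main theorem states that an accumulation point satisfying the Linear Independence Constraint Qualification (LICQ) is a KKT point. They left the complexity open. Larson, Menickelly and Zebiane \cite{larson} have since proved convergence under the weaker Mangasarian--Fromovitz Constraint Qualification (MFCQ) for a derivative-free method whose trial points may be infeasible. Li and Milz \cite{milz} bound the Fritz John residual of a feasible-direction method after $O(\eta^{-2})$ iterations with exact gradients. Replacing gradients by finite differences in such methods again leads to $d\eta^{-2}$ samples.

Without the safety requirement, random directions \cite{nesterov} and random subspaces \cite{zardini} make iterations cheaper. For the Euclidean gradient norm, however, a factor $d$ in the total cost is unavoidable; joint lower bounds in dimension and accuracy are studied in \cite{xia,peng}. Weaker dependence on $d$ is known under sparsity assumptions \cite{bala}. The closest work to ours without sparsity is that of Shi, Yuan, Wang and Wang \cite{shi}, who combine random signs, variance reduction and a non-Euclidean geometry for a stochastic objective. For a different stationarity measure, they obtain a leading term $\eta^{-3}\ln d$ plus terms polynomial in $d$. Their constraints are known, and their samples need not be feasible.

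This paper makes the following contributions.
\begin{itemize}
\item We design Safe Zeroth-Order optimization using Randomized Linear Programs (SZO-RLP). Its samples are feasible for every outcome of its random choices. Almost surely, it satisfies the conclusion of the main theorem of \cite{lp} with MFCQ in place of LICQ.
\item With no constraint qualification, it reaches a maximum-norm Fritz John residual $\eta$ in $\tilde O(\min\{\sqrt d\,\eta^{-2},\eta^{-3}\})$ samples for any number of constraints. It needs only $\tilde O(d^{1/3}\eta^{-2})$ samples when boundedly many constraints are near-active at a time (Theorem~\ref{thm:main}). To our knowledge, these are the first sample bounds sublinear in $d$ for this problem class.
\item We prove a lower bound $\Omega(\eta^{-3})$ in high dimension for all randomized methods with exact function values and unrestricted samples (Theorem~\ref{thm:lower}).
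\end{itemize}

\textit{Notations:} The entries of $x\in\R^d$ are $x^{(j)}$, the coordinate vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm, with closed balls $\mathcal B_\epsilon(x)$. We write $\mathbb Z_i^j=\{i,\dots,j\}$. For $I\subset\mathbb Z_0^m$, $\Sigma(I)$ is the set of probability vectors supported on $I$. A subscript $\lambda$ denotes a weighted sum, as in $f_\lambda=\sum_{i=0}^m\lambda^{(i)}f_i$. A \emph{sign vector} is uniform on $\{-1,1\}^d$. The symbols $O$ and $\Omega(\cdot)$ hide absolute constants, and $\tilde O$ also hides logarithms and the initial optimality gap.

\section{Problem Formulation}

The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}f_0(x),\qquad \Omega:=\{x\in\R^d: f_i(x)\le0,\ i\in\mathbb Z_1^m\}.
\end{equation}
One \emph{sample} at $x$ returns the exact values $f_0(x),\dots,f_m(x)$. We work under the standing assumptions of \cite{lp}.

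\begin{assumption}\label{ass:smooth}
Each $f_i$, $i\in\mathbb Z_0^m$, is continuously differentiable, and both $f_i$ and $\nabla f_i$ are $1$-Lipschitz on $\Omega$ in the Euclidean norm.
\end{assumption}
\begin{assumption}
A point $x_0$ with $f_i(x_0)<0$ for all $i\in\mathbb Z_1^m$ is given.
\end{assumption}
\begin{assumption}\label{ass:bounded}
The set $\mathcal P:=\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ is bounded.
\end{assumption}

The value $1$ is a normalization, obtained by dividing all functions by the largest of their known Lipschitz and smoothness constants. The gap $\Delta:=f_0(x_0)-\min_\Omega f_0$ is finite, and the algorithm does not need to know it. We collect the objective and the near-active constraints in
\[
\mathcal I(x,\epsilon):=\{0\}\cup\{i\in\mathbb Z_1^m:f_i(x)\ge-2\epsilon\}.
\]

\begin{definition}\label{def:fj}
A pair $(x,\lambda)\in\Omega\times\Sigma(\mathbb Z_0^m)$ is an $\eta$-Fritz John ($\eta$-FJ) pair, and $x$ is an $\eta$-FJ point, if
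\begin{equation}\label{eq:fj}
\|\nabla f_\lambda(x)\|_\infty\le\eta,\qquad \sum_{i=1}^m\lambda^{(i)}|f_i(x)|\le\eta .
\end{equation}
An $\eta$-KKT pair is defined in the same way, with $\lambda\ge0$ normalized by $\lambda^{(0)}=1$. We omit $\eta$ when it is zero.
\end{definition}

MFCQ holds at $x\in\Omega$ if some $s$ satisfies $\langle\nabla f_i(x),s\rangle<0$ for all active constraints. It follows from LICQ, and it makes an FJ point a KKT point because it excludes $\lambda^{(0)}=0$.

The maximum norm in \eqref{eq:fj} comes from SZO-LP itself. Given gradient estimates $g_i$, that method asks for $s$ with $\|s\|_1\le1$ and $\langle g_i,s\rangle\le-2\epsilon$ for all $i\in\mathcal I(x,\epsilon)$. By duality, this test fails exactly when $\|g_\lambda\|_\infty<2\epsilon$ for some $\lambda\in\Sigma(\mathcal I(x,\epsilon))$. Our aim is to reach such a certificate with far fewer samples.

\section{Algorithm: SZO-RLP}

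We first explain where it is safe to sample and how the gradients are tracked. We then state the algorithm.

\subsection{Local feasible sets and gradient estimation}

\begin{lemma}\label{lem:ball}
Suppose $f_i(x)\le-\epsilon<0$ for all $i\ge1$. Then every point of $\mathcal B_{\epsilon/2}(x)$ is strictly feasible. Moreover, for $i\ge0$ and $\|z\|\le\epsilon/2$,
\begin{equation}\label{eq:taylor}
\|\nabla f_i(x)\|\le1,\qquad |f_i(x+z)-f_i(x)-\langle\nabla f_i(x),z\rangle|\le\|z\|^2/2.
\end{equation}
\end{lemma}
\textbf{Proof.} Otherwise, some segment from $x$ within the ball has a first point at which $\max_{i\ge1}f_i=0$. That point lies in $\Omega$, so Assumption~\ref{ass:smooth} bounds the maximum there by $-\epsilon/2$, a contradiction. The assumption thus applies on the whole ball and gives \eqref{eq:taylor}.\hfill$\blacksquare$

\medskip
The iterations are grouped into \emph{epochs}. An epoch has at most $\tau$ iterations, all with the same tightening constant $\epsilon\le1$. Its parameters depend on which term attains the minimum in
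\begin{equation}\label{eq:R}
R(\epsilon):=\min\{d^{1/2},\ \epsilon^{-1},\ r^{2/3}d^{1/3}\},
\end{equation}
where the input $r$ bounds the size of $\mathcal I(x,\epsilon)$. Ties go to the earlier case below.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Case&$R(\epsilon)$&$\tau$&$b$&$B$&$\kappa$\\
\midrule
(a)&$d^{1/2}$&$\lceil d^{1/2}\rceil$&$2\Lambda\tau$&$d$&$0$\\
(b)&$\epsilon^{-1}$&$\lceil\epsilon^{-1}\rceil$&$2\Lambda\tau$&$32\Lambda\tau^2$&$0$\\
(c)&$r^{2/3}d^{1/3}$&$\lceil48(d/r)^{1/3}\rceil$&$4r\Lambda\tau$&$16r\Lambda\tau^2$&$8/\tau$\\
\bottomrule
\end{tabular}
\end{center}
For an epoch starting at iteration $k_0$ and a confidence parameter $\delta$, we set
\[
\Lambda:=\left\lceil\ln\frac{12(m+1)d\tau(k_0+1)^2}{\delta}\right\rceil,\qquad
\nu:=\frac{\epsilon}{8\tau d},\qquad
D_i(x,u):=\frac{f_i(x+\nu u)-f_i(x)}{\nu}.
\]
In case (c) we have $r\le d^{1/4}$, so $48\le\tau\le49R(\epsilon)/r$. In all cases,
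\begin{equation}\label{eq:sizes}
b\le196\Lambda R(\epsilon),\qquad B\le16b\tau,\qquad \tau\le49/\epsilon,\qquad\kappa\le1.
\end{equation}
For $x$ as in Lemma~\ref{lem:ball} and $\|u\|^2\le d$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:bias}
|D_i(x,u)-\langle\nabla f_i(x),u\rangle|\le\nu d/2=\epsilon/(16\tau).
\end{equation}

The epoch begins with the gradient estimates
\begin{equation}\label{eq:init}
g_{k_0,i}:=\sum_{j=1}^dD_i(x_{k_0},e_j)e_j\ \text{ in case (a)},\qquad
g_{k_0,i}:=\frac1B\sum_{l=1}^BD_i(x_{k_0},\bar u_l)\bar u_l\ \text{ otherwise},
\end{equation}
where the $\bar u_l$ are independent sign vectors. Every iteration $k$ draws $b$ further independent sign vectors $u_1,\dots,u_b$. For $k>k_0$, they update the estimates through
\begin{equation}\label{eq:update}
g_{k,i}:=g_{k-1,i}+\frac1b\sum_{l=1}^b\big(D_i(x_k,u_l)-D_i(x_{k-1},u_l)\big)u_l .
\end{equation}
For $k\ge k_0$, they also provide additional search directions and their measured slopes,
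\begin{equation}\label{eq:W}
W_k:=\frac\kappa b[u_1,\dots,u_b]\in\R^{d\times b},\qquad
y_{k,i}:=\frac\kappa b\big(D_i(x_k,u_l)\big)_{l=1}^b\in\R^b .
\end{equation}

The recursion \eqref{eq:update} is of SARAH/SPIDER type \cite{sarah,spider}. Random signs estimate each entry of a vector with an error governed by the Euclidean norm of that vector, as in frequency sketching \cite{charikar} and in \cite{shi}. These two ideas handle cases (a) and (b). In case (c), $B$ is too small to guarantee that the individual gradients are accurate. We use instead that the error in a combination $\nabla f_\lambda$ is large only when $\|\nabla f_\lambda\|$ is large, and then the columns of $W_k$ offer enough descent to compensate.

\begin{proposition}\label{prop:acc}
Let $I_k:=\mathcal I(x_k,\epsilon_k)$. Call iteration $k$ of Algorithm~\ref{alg} \emph{accurate} if $\|W_ka\|\le1$ whenever $\|a\|_\infty\le1$ and, for all $\lambda\in\Sigma(I_k)$,
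\begin{align}
\|g_{k,\lambda}-\nabla f_\lambda(x_k)\|_\infty&\le\epsilon_k+\tfrac12\|y_{k,\lambda}\|_1,\label{eq:acc}\\
\|\nabla f_\lambda(x_k)\|/\tau&\le\epsilon_k/32+\tfrac12\|y_{k,\lambda}\|_1\quad\text{(required in case (c) only)}.\label{eq:emb}
\end{align}
With probability at least $1-\delta$, all iterations are accurate. With probability one, all but finitely many are accurate.
\end{proposition}
The proof is in Appendix~\ref{app:acc}.

\subsection{The algorithm and its steps}

\begin{algorithm}[htbp]
\caption{SZO-RLP}\label{alg}
\textbf{Input:} $x_0$, $\epsilon_0$, $\delta$, $r$
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Start a new epoch if $k=0$, if $\epsilon_k\ne\epsilon_{k-1}$, or if the current one has had $\tau$ iterations
\State Compute $g_{k,i}$, $y_{k,i}$ for $i\in\mathbb Z_0^m$, and $W_k$, from \eqref{eq:init}--\eqref{eq:W}
\State Solve \eqref{eq:lp1} and its dual \eqref{eq:dual} to obtain $t_k,s_k,\lambda_k$
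\State $x_{k+1}\gets x_k$, $\epsilon_{k+1}\gets\epsilon_k/2$
\If{$t_k\ge2\epsilon_k$}
\State Sample at $x_k+\nu s_k$, solve \eqref{eq:lp2}, and set $q_k\gets s_k+W_ka_k$
\If{$\|q_k\|\le2$}
\State Sample at $x^+:=x_k+\epsilon_kq_k/8$
\State \textbf{if} \eqref{eq:test} holds \textbf{then} $x_{k+1}\gets x^+$, $\epsilon_{k+1}\gets\epsilon_k$ \Comment{accepted step}
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Choosing the input data}
We take $0<\epsilon_0\le\min\{1,-f_1(x_0),\dots,-f_m(x_0)\}$, $\delta\in(0,1)$, and an integer $r$ with $|\mathcal I(x,\epsilon_0)|\le r$ on $\mathcal P$. The choice $r=m+1$ is always valid.

\subsubsection{Finding a tentative direction}
The vector $s_k$ is the $s$-part of a solution of the linear program
\begin{equation}\label{eq:lp1}
-t_k:=\min_{\|s\|_1\le1,\ \|a\|_\infty\le1/2}\ \max_{i\in I_k}\ \big(\langle g_{k,i},s\rangle+\langle y_{k,i},a\rangle\big).
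\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:dual}
t_k=\min_{\lambda\in\Sigma(I_k)}\big(\|g_{k,\lambda}\|_\infty+\tfrac12\|y_{k,\lambda}\|_1\big),
\end{equation}
and $\lambda_k$ is a minimizer. For $\kappa=0$, the condition $t_k\ge2\epsilon_k$ is the descent test of SZO-LP.

\subsubsection{Correcting the direction}
One sample reveals the slopes of all functions along $s_k$. A second linear program, with a box twice as large, then repairs the estimation error:
\begin{equation}\label{eq:lp2}
a_k\in\argmin_{\|a\|_\infty\le1}\ \max_{i\in I_k}\ \big(D_i(x_k,s_k)+\langle y_{k,i},a\rangle\big).
\end{equation}
This correction has no effect in cases (a) and (b).

\subsubsection{Accepting the step}
The trial point is accepted if
\begin{equation}\label{eq:test}
f_i(x^+)\le f_i(x_k)-\epsilon_kt_k/32\qquad\text{for all }i\in I_k .
\end{equation}
Because this test uses measured values, a poor gradient estimate cannot erode the safety margin.

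\section{Convergence properties and sample complexity}

We start by showing that an accurate iteration either makes progress or certifies stationarity.

\begin{lemma}\label{lem:descent}
At an accurate iteration, $\|\nabla f_{\lambda_k}(x_k)\|_\infty\le t_k+\epsilon_k$. If $t_k\ge2\epsilon_k$, the step is accepted. Otherwise, $(x_k,\lambda_k)$ is a $3\epsilon_k$-FJ pair.
\end{lemma}
The proof is in Appendix~\ref{app:descent}. The next theorem uses neither this lemma nor Proposition~\ref{prop:acc}.

\begin{theorem}\label{thm:safe}
Under Assumptions~\ref{ass:smooth}--\ref{ass:bounded}, the following hold for every outcome of the sign vectors.
\begin{itemize}
\item[1.] We have $f_i(x_k)\le-\epsilon_k$ for $i\ge1$ and $\|x_{k+1}-x_k\|\le\epsilon_k/4$. Every sample is strictly feasible.
\item[2.] The values $f_0(x_k)$ do not increase, and $\{x_k\}$ has an accumulation point.
\item[3.] At most $16\Delta\epsilon^{-2}+1$ iterations have $\epsilon_k=\epsilon$. In particular, $\epsilon_k\to0$.
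\end{itemize}
\end{theorem}
\textbf{Proof.} The bound on the step follows from $\|q_k\|\le2$. The margin holds at $k=0$; suppose it holds up to $k$. Each sample of iteration $k$ lies within $\epsilon_k/4$ of $x_k$, or of $x_{k-1}$ when $\epsilon_{k-1}=\epsilon_k$. It is therefore strictly feasible by Lemma~\ref{lem:ball}. If the step is accepted, the constraints in $I_k$ decrease, and the others are at most $-2\epsilon_k+\epsilon_k/4$. If not, the point is unchanged and $\epsilon_k$ is halved. This proves Point 1. An accepted step lowers $f_0$ by at least $\epsilon_k^2/16$, and $\mathcal P$ is compact. Points 2 and 3 follow.\hfill$\blacksquare$

\medskip
For $\eta\in(0,\epsilon_0]$, let $k(\eta)$ be the first iteration at which $\epsilon_k\le\eta/3$ and no step is accepted. This is the stopping rule for a target accuracy $\eta$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:bounded}, SZO-RLP has the following properties.
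\begin{itemize}
\item[1.] For every outcome, $k(\eta)=O((1+\Delta)\eta^{-2})$, and the number of samples up to and including iteration $k(\eta)$ is
\begin{equation}\label{eq:main}
O\left(\frac{1+\Delta}{\eta^2}\,\min\Big\{r^{2/3}d^{1/3},\ d^{1/2},\ \frac1\eta\Big\}\,
\ln\frac{2(m+1)d(1+\Delta)}{\eta\delta}\right).
\end{equation}
\item[2.] With probability at least $1-\delta$, $(x_{k(\eta)},\lambda_{k(\eta)})$ is an $\eta$-FJ pair for all $\eta\in(0,\epsilon_0]$.
\item[3.] With probability one, every accumulation point of $\{x_k\}$ is an FJ point, and every accumulation point satisfying MFCQ is a KKT point.
\end{itemize}
\end{theorem}
\textbf{Proof.} Up to $k(\eta)$, the distinct values of $\epsilon_k$ form a geometric sequence in $(\eta/6,1]$. Summing Point 3 of Theorem~\ref{thm:safe} bounds $k(\eta)$, and so $\Lambda$ is at most a constant times the logarithm in \eqref{eq:main}. Suppose a value $\epsilon$ is used in $n$ iterations. These form at most $1+n/\tau$ epochs. By \eqref{eq:sizes}, their number of samples is at most
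\[
n(2b+2)+(1+n/\tau)B\le n(18b+2)+16b\tau=O\big((1+\Delta)\epsilon^{-2}\Lambda R(\epsilon)\big),
\]
where $b$, $B$ and $\Lambda$ denote their largest values over these epochs. Since $R(\epsilon)\le6R(\eta)$, summing over $\epsilon$ proves Point 1. Point 2 follows from Proposition~\ref{prop:acc} and Lemma~\ref{lem:descent}.

\textit{Proof of Point 3.} Fix an outcome in which all late iterations are accurate, and suppose that an accumulation point $x_c$ is not an FJ point. By compactness of the simplex and continuity, there are $c,\sigma>0$ such that all $x\in\mathcal B_\sigma(x_c)$ satisfy
\[
\mathcal I(x,c)\subset\mathcal I(x_c,0),\qquad
\|\nabla f_\lambda(x)\|_\infty\ge2c\quad\text{for all }\lambda\in\Sigma(\mathcal I(x_c,0)).
\]
For large $k$ we have $\epsilon_k\le c/2$. If also $x_k\in\mathcal B_\sigma(x_c)$, Lemma~\ref{lem:descent} gives $t_k\ge c\ge2\epsilon_k$. The step is then accepted, and
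\[
f_0(x_k)-f_0(x_{k+1})\ge c\epsilon_k/32\ge(c/8)\|x_{k+1}-x_k\| .
\]
Infinitely many iterations accept no step, so the iterates lie outside $\mathcal B_\sigma(x_c)$ infinitely often. They also visit $\mathcal B_{\sigma/2}(x_c)$ infinitely often. Each late passage from the smaller ball to the outside of the larger one lowers $f_0$ by at least $c\sigma/16$. This contradicts $\Delta<\infty$.\hfill$\blacksquare$

\begin{corollary}\label{cor:kkt}
Suppose that, for some $\mu\in(0,1]$, we have $\|\nabla f_\lambda(x)\|_\infty\ge\mu$ for all $x\in\mathcal P$ and $\lambda\in\Sigma(\mathcal I(x,\mu)\setminus\{0\})$. For $\eta\le\min\{\epsilon_0,\mu/2\}$, rescaling the multiplier in Point 2 of Theorem~\ref{thm:main} gives a $(4\eta/\mu)$-KKT pair.
\end{corollary}
\textbf{Proof.} The triangle inequality and $\|\nabla f_0\|\le1$ give $\mu(1-\lambda^{(0)})\le\eta+\lambda^{(0)}$. Hence $\lambda^{(0)}\ge\mu/4$, and we divide $\lambda$ by $\lambda^{(0)}$.\hfill$\blacksquare$

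\medskip
By compactness, such a $\mu$ exists whenever MFCQ holds throughout $\mathcal P$. It is measured in the maximum norm, so it can be small when constraint gradients are spread over many coordinates.

\begin{remark}
Compared with the $d\eta^{-2}$ samples of a finite-difference method, SZO-RLP saves a factor $d^{1/2}$ in general and $d^{2/3}$ for bounded $r$, up to the logarithm. When iteration $k=k(\eta)$ is accurate and falls in case (c), the same run also controls the Euclidean residual. Indeed, \eqref{eq:emb} and $t_k<2\epsilon_k$ give $\|\nabla f_{\lambda_k}(x_k)\|\le\zeta:=49(d/r)^{1/3}\eta$. In terms of $\zeta$, the bound \eqref{eq:main} is the usual $\tilde O(d\zeta^{-2})$.
\end{remark}

\section{Lower bounds on the number of samples}

In this section, a method may sample anywhere in $\R^d$ and output any point, through arbitrary measurable rules. A problem is \emph{admissible} if $m=1$, $x_0=0$, $\Delta\le1$, and Assumptions~\ref{ass:smooth}--\ref{ass:bounded} hold with the Lipschitz bounds valid on all of $\R^d$. We first note that sublinear dependence on $d$ is impossible without randomization, and impossible for the Euclidean residual.

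\begin{proposition}\label{prop:linear}
Let $\eta<1/9$, and consider methods using at most $d/2$ samples. Every deterministic method fails to output an $\eta$-FJ point on some admissible problem. If \eqref{eq:fj} is taken with the Euclidean norm and $d$ is large enough, every randomized method fails with probability at least $1/3$ on some admissible problem.
\end{proposition}
The proof is in Appendix~\ref{app:linear}. The next theorem concerns exactly the criterion of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le c$ and $d\ge C\eta^{-5}$. For every randomized method using at most $c\eta^{-3}$ samples, there is an admissible problem with $f_1(x_0)\le-c$ on which the output is an $\eta$-FJ point with probability at most $1/4$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a chain of stages that must be discovered in order, following the strategy of \cite{carmon,arjevani}. There are about $\eta^{-1}$ stages. Each hides one coordinate behind a Gaussian vector, and an adaptive-sensing argument in the style of \cite{arias} shows that finding it takes about $\eta^{-2}$ samples. Since the measurements are exact, the Gaussian vectors must be built into the function. The main difficulty is to keep them from creating stationary points that a method could find.

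On these problems, SZO-RLP with $\epsilon_0=\eta$ and $\delta=1/4$ uses $O(\eta^{-3}\ln(d/\eta))$ samples. Safety therefore costs at most a logarithmic factor in this range. Taking $d$ of order $\eta^{-5}$ also shows that no bound $\tilde O(d^\alpha\eta^{-2})$ holds with $\alpha<1/5$.

\section{Conclusion}

SZO-RLP keeps the linear subproblems and the feasible samples of SZO-LP. It extends the KKT guarantee from LICQ to MFCQ and reaches the same type of certificate with a number of samples sublinear in the dimension. The bound is optimal up to a logarithm when $d\gtrsim\eta^{-5}$. For smaller $d$ we have not determined the optimal rate: with one constraint, the best exponent $\alpha$ in $\tilde O(d^\alpha\eta^{-2})$ lies in $[1/5,1/3]$. The constants have not been optimized, and a numerical evaluation remains to be done.

\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:acc}}\label{app:acc}

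Condition on the history before an epoch that starts at $k_0$, and write $\epsilon=\epsilon_{k_0}$. Let $E_k=b^{-1}\sum_lu_lu_l^\top-\Id$ be formed from the signs of iteration $k$. Let $\bar E=B^{-1}\sum_l\bar u_l\bar u_l^\top-\Id$ in cases (b) and (c), and $\bar E=0$ in case (a). Within the epoch,
\begin{equation}\label{eq:decomp}
g_{k,i}-\nabla f_i(x_k)=\bar E\nabla f_i(x_{k_0})+
\underbrace{\sum_{h=k_0+1}^kE_h\big(\nabla f_i(x_h)-\nabla f_i(x_{h-1})\big)}_{=:M_{k,i}}+\,\beta_{k,i},
\end{equation}
where $\|\beta_{k,i}\|_\infty\le2\tau\cdot\epsilon/(16\tau)=\epsilon/8$ by \eqref{eq:bias}. For fixed $v$ and $j$, the entry $(E_hv)^{(j)}=b^{-1}\sum_l\sum_{j'\ne j}v^{(j')}u_l^{(j')}u_l^{(j)}$ is a weighted sum of independent signs. Thus
\begin{equation}\label{eq:mgf}
\mathbb E\exp\big(\xi(E_hv)^{(j)}\big)\le\exp\big(\xi^2\|v\|^2/(2b)\big)\qquad(\xi\in\R),
\end{equation}
and the same holds for $\bar E$ with $B$ in place of $b$.

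\textit{The updates.} Each gradient difference in $M_{k,i}$ has norm at most $\epsilon/4$ by Theorem~\ref{thm:safe}. Both this difference and the event that iteration $h$ belongs to the epoch are determined before $E_h$ is drawn. Set the terms after the end of the epoch to zero. Applying \eqref{eq:mgf} conditionally, term by term, gives
\[
\mathbb P\big(|M_{k,i}^{(j)}|>\epsilon/4\big)\le2e^{-b/(2\tau)}\le2e^{-\Lambda}.
\]
Hence $\|M_{k,i}\|_\infty\le\epsilon/4$ for all $i$ throughout the epoch, except with probability $2(m+1)d\tau e^{-\Lambda}$.

\textit{Cases (a) and (b).} The first term of \eqref{eq:decomp} vanishes in case (a). In case (b), each of its entries exceeds $\epsilon/4$ in absolute value with probability at most $2e^{-B\epsilon^2/32}\le2e^{-\Lambda}$. Outside a further event of probability $2(m+1)de^{-\Lambda}$, we obtain \eqref{eq:acc}. Also, $W_k=0$.

\textit{Case (c).} We need three estimates. We use that the unit sphere of an $n$-dimensional space has a $1/2$-net of at most $5^n$ points, and that the maximum of a seminorm on the sphere is at most twice its maximum on the net.

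First, take such a net in $\mathrm{span}\{\nabla f_i(x_{k_0}):i\in I\}$ for each of the at most $(m+1)^r$ nonempty sets $I$ with $|I|\le r$. For a net point $v$, \eqref{eq:mgf} gives
\[
\mathbb P\big(|(\bar Ev)^{(j)}|>1/(2\tau)\big)\le2e^{-B/(8\tau^2)}=2e^{-2r\Lambda}.
\]
Since $5(m+1)\le e^\Lambda$, outside an event of probability $2de^{-\Lambda}$ we have $\|\bar Ev\|_\infty\le\|v\|/\tau$ on all these subspaces. As $\|x_k-x_{k_0}\|\le\tau\epsilon/4$, this yields
\begin{equation}\label{eq:refresh}
\|\bar E\nabla f_\lambda(x_{k_0})\|_\infty\le\|\nabla f_\lambda(x_k)\|/\tau+\epsilon/4\qquad\text{for all }\lambda\in\Sigma(I_k).
\end{equation}

Second, condition on the history before the $u_l$ of iteration $k$ are drawn. The space $V=\mathrm{span}\{\nabla f_i(x_k):i\in I_k\}$ is then fixed, and we may assume $V\neq\{0\}$. Let $\varphi(t)=\min\{|t|,2\}$, so that $\varphi(t)\ge|t|-t^2/8$. For unit $v$, Khinchin's inequality $\mathbb E|\langle v,u\rangle|\ge1/\sqrt2$ \cite{szarek} gives $\mathbb E\varphi(\langle v,u\rangle)>1/2$. Put
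\[
Z=\sup_{v\in V,\ \|v\|=1}\Big(\mathbb E\varphi(\langle v,u\rangle)-\frac1b\sum_l\varphi(\langle v,u_l\rangle)\Big).
\]
Since $\varphi$ is $1$-Lipschitz, symmetrization and contraction \cite{blm} give $\mathbb EZ\le\frac2b\mathbb E\|P_V\sum_lu_l\|\le2\sqrt{r/b}$, where $P_V$ projects onto $V$. Changing one $u_l$ changes $Z$ by at most $2/b$. The bounded differences inequality thus gives $Z\le2\sqrt{r/b}+\sqrt{2\Lambda/b}$, except with probability $e^{-\Lambda}$. This is at most $1/4$ because $b\ge192r\Lambda$. Hence $b^{-1}\sum_l|\langle v,u_l\rangle|\ge\|v\|/4$ on $V$. With \eqref{eq:bias} and $\kappa=8/\tau$, we get
\[
\|y_{k,\lambda}\|_1\ge2\|\nabla f_\lambda(x_k)\|/\tau-\epsilon/16,
\]
which is \eqref{eq:emb}. Combining \eqref{eq:decomp}, \eqref{eq:refresh} and \eqref{eq:emb} proves \eqref{eq:acc}, since $\frac1{32}+\frac14+\frac14+\frac18<1$.

Third, let $U=[u_1,\dots,u_b]$ and $n=\max\{b,d\}$. For a unit $v$ and $a\in\{-1,1\}^b$, Hoeffding's inequality gives $\mathbb P(|\langle v,Ua\rangle|>3\sqrt{bn})\le2e^{-9n/2}$. Take a union bound over $a$ and a net in $\R^d$. By convexity, $\|Ua\|\le6\sqrt{bn}$ for all $\|a\|_\infty\le1$, except with probability $2\cdot10^ne^{-9n/2}\le e^{-\Lambda}$. Since $\tau\ge48$ and $b\tau^2\ge48^2d$,
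\[
\|W_ka\|\le(48/\tau)\max\{1,\sqrt{d/b}\}\le1 .
\]

In every case, the epoch contains an inaccurate iteration with conditional probability at most
\[
6(m+1)d\tau e^{-\Lambda}\le\frac{\delta}{2(k_0+1)^2}.
\]
These bounds sum to less than $\delta$ over $k_0\ge0$. A union bound and the first Borel--Cantelli lemma give the two claims.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

We omit the index $k$. The first claim follows from \eqref{eq:acc} and \eqref{eq:dual}. The last follows from the first, because $|f_i(x)|\le2\epsilon$ for the constraints in $I$.

Suppose $t\ge2\epsilon$ and let $\lambda\in\Sigma(I)$ be arbitrary. Averaging the inequalities satisfied by the solution of \eqref{eq:lp1} gives $\langle g_\lambda,s\rangle\le-t+\frac12\|y_\lambda\|_1$. By \eqref{eq:acc}, \eqref{eq:bias} and $\|s\|_1\le1$,
\[
D_\lambda(x,s)-\|y_\lambda\|_1\le-t+17\epsilon/16 .
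\]
By the minimax theorem, the maximum of the left side over $\lambda$ is the optimal value of \eqref{eq:lp2}. Applying \eqref{eq:bias} to both terms of that program, we find
\[
\langle\nabla f_i(x),q\rangle\le-t+19\epsilon/16\qquad(i\in I).
\]
Accuracy also gives $\|q\|\le\|s\|+\|Wa\|\le2$. By \eqref{eq:taylor} and $\epsilon\le t/2$,
\[
f_i(x+\epsilon q/8)-f_i(x)\le\frac\epsilon8\Big(-t+\frac{19\epsilon}{16}+\frac\epsilon4\Big)\le-\frac\epsilon8\cdot\frac{9t}{32}\le-\frac{\epsilon t}{32}.
\]
Thus \eqref{eq:test} holds.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

Here and in Appendix~\ref{app:lower} we use a standard fact. Up to $d$ adaptively chosen linear measurements can be simulated by equally many measurements along adaptively chosen orthonormal vectors, by Gram--Schmidt with padding. If the measured vector has law $\mathcal N(0,\sigma^2\Id)$, rotational invariance shows that the outcomes are independent $\mathcal N(0,\sigma^2)$ variables. Given the outcomes, the unmeasured component remains centered isotropic Gaussian.

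Take $f_1\equiv-1$ and $f_0(x)=\frac12\sqrt{1+\|x\|^2}+\langle v,x\rangle$. This problem is admissible if $\|v\|\le1/4$. At an $\eta$-FJ point we have $\lambda^{(1)}\le\eta$, so the relevant norm of $\nabla f_0$ is at most $\eta/(1-\eta)<1/8$. Let $P$ project onto the orthogonal complement of the sampled points, so that $\operatorname{tr}P\ge d/2$.

Run a deterministic method with $v=0$ and choose $j$ with $P_{jj}\ge1/2$. The two choices $v=\pm Pe_j/4$ produce that same run. Their $j$-th partial derivatives at the output differ by at least $1/4$, so the method fails on one of them.

For a randomized method, draw $v\sim\mathcal N(0,\Id/(25d))$. With probability tending to one as $d\to\infty$, we have $\|v\|\le1/4$ and $\|Pv\|\ge1/8$. Given the run, the gradient at the output is a fixed vector plus the symmetric vector $Pv$. Its Euclidean norm is therefore at least $\|Pv\|$ with probability at least $1/2$. Averaging over the admissible $v$ completes the proof.\hfill$\blacksquare$

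\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\theta>0$ be below a small absolute constant, let $d\ge10\theta^{-5}$, and set
\[
N=\lfloor1/(6\theta)\rfloor,\qquad n=\lfloor1/(100\theta^2)\rfloor,\qquad Q=\lfloor Nn/2\rfloor\le\theta^{-3}/1200 .
\]
Consider a method that samples at $z_1,\dots,z_{Q-1}$ and outputs $z_Q$. We will choose $\theta$ proportional to $\eta$.

\subsection{The random problem}

For $l\in\mathbb Z_1^N$, draw $j_l$ uniformly from $\mathbb Z_1^d$ and $w_l\sim\mathcal N(0,\Id/d)$, all independently. Put $v_l=w_l-\theta e_{j_l}$ and $v_{N+1}=0$. Let $p(t)$ equal $0$ for $t\le1$, $\sin^2(\pi(t-1)/2)$ on $[1,2]$, and $1$ for $t\ge2$. With $p_l=p(x^{(j_l)})$ and $p_{N+1}=0$, define
\[
H_l=p_1\cdots p_{l-1}(1-p_l),\qquad A_l=\tanh\langle v_l,x\rangle-6\theta(l-1),\qquad F=\sum_{l=1}^{N+1}H_lA_l .
\]
The $H_l$ are nonnegative and sum to one, and $|A_l|\le2$. Next, let
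\[
\phi(t)=\theta\big(\sqrt{\theta^2+t^2}-\theta\big),\qquad \rho(x)=\Big(1+\sum_{j=1}^d\phi(x^{(j)})\Big)^{1/2}.
\]
Direct calculation gives
\begin{equation}\label{eq:phi}
|\phi'|\le\theta,\qquad 0<\phi''\le1,\qquad(\phi')^2\le2\phi,\qquad\phi(t)\ge\tfrac13\min\{t^2,\theta|t|\}.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,16]$ and to $0$ on $[17,\infty)$. The problem is
\[
f=\chi(\rho)F+\rho/5,\qquad f_0=f/K,\qquad f_1=(f-1)/K,
\]
for an absolute constant $K\ge2$. We have $f(0)=1/5$ and $f\ge\rho/5-2$. Thus $\Omega\subset\{\rho\le15\}$ is bounded, $f_1(0)=-4/(5K)$, and $\Delta\le1$.

Let $\mathcal E$ be the event that the $j_l$ are distinct and that $\|w_l\|\le2$ and $\|w_l\|_\infty\le\theta^2/1400$ for all $l$. Gaussian tail bounds give
\[
\mathbb P(\mathcal E^c)\le N^2/d+Ne^{-d/2}+2Nd\exp\big(-d\theta^4/(2\cdot1400^2)\big).
\]
Since $d\theta^4\ge d^{1/5}$, this tends to zero with $\theta$, uniformly in $d\ge10\theta^{-5}$.

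\begin{lemma}\label{lem:adm}
For a large enough absolute constant $K$, the problem is admissible on $\mathcal E$.
\end{lemma}
\textbf{Proof.} The hyperplanes $x^{(j_l)}\in\{1,2\}$ divide $\R^d$ into finitely many cells. On each cell, $p_l=\sin^2\alpha_l$ with $\alpha_l$ affine in $x^{(j_l)}$. Since the $j_l$ are distinct, $\|\dot\alpha\|\le\pi/2$ along every unit-speed line. Consider the unit vector
\[
\psi=\bigotimes_{l=1}^N(\cos\alpha_l,\sin\alpha_l),
\]
whose entries are indexed by $\{0,1\}^N$. Then $F=\langle\psi,\mathbf A\psi\rangle$, where $\mathbf A$ is diagonal. Its entry at a string is $A_l$ if the first zero is in position $l$, and $A_{N+1}$ if there is no zero.

Differentiating a factor of $\psi$ in its angle rotates it by a right angle. The tensors obtained by rotating different sets of factors are orthonormal. Therefore
\[
\|\dot\psi\|=\|\dot\alpha\|,\qquad
\|\ddot\psi\|^2=\|\dot\alpha\|^4+4\sum_{l<h}\dot\alpha_l^2\dot\alpha_h^2\le3\|\dot\alpha\|^4 .
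\]
As $\|v_l\|\le3$, the operator norms of $\mathbf A$, $\dot{\mathbf A}$ and $\ddot{\mathbf A}$ are at most $2$, $3$ and $9$. So $F$, its gradient and its Hessian are bounded by absolute constants on each cell. Since $p$ is continuously differentiable, $\nabla F$ is continuous across cells and hence globally Lipschitz with an absolute constant. Finally, \eqref{eq:phi} gives $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1$. The product rule completes the proof.\hfill$\blacksquare$

\subsection{An unfinished chain leaves a large partial derivative}

\begin{lemma}\label{lem:large}
On $\mathcal E$, let $x\in\Omega$ satisfy $\max_l|\langle w_l,x\rangle|\le\theta$ and $\min_lx^{(j_l)}\le1$. Then $\|\nabla f(x)\|_\infty\ge\theta/500$.
\end{lemma}
\textbf{Proof.} Near $x$ we have $f=F+\rho/5$. Write $\partial_l$ for the derivative in $x^{(j_l)}$. Since $\|w_h\|_\infty\le\theta/500$ and $0<\tanh'\le1$,
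\begin{equation}\label{eq:partial}
\partial_lf\le\sum_h(\partial_lH_h)A_h-\theta H_l\tanh'\langle v_l,x\rangle+\frac\theta{500}+\frac{\phi'(x^{(j_l)})}{10\rho}.
\end{equation}
The sum vanishes if $p_l\in\{0,1\}$. Otherwise, using $\sum_h\partial_lH_h=0$ and $p'=\pi\sqrt{p(1-p)}$, it equals
\begin{equation}\label{eq:gate}
-\pi\sqrt{(1-p_l)/p_l}\ \sum_{h>l}H_h(A_l-A_h).
\end{equation}
If some $x^{(j_l)}\le-1$, the last term of \eqref{eq:partial} is at most $-\theta/(150\sqrt2)\le-\theta/250$, and the claim follows.

Assume now that all $x^{(j_l)}>-1$, so that $\langle v_h,x\rangle\le2\theta$ for all $h$. If $p_l<1$, then also $\langle v_l,x\rangle\ge-3\theta$. In that case $\tanh'\langle v_l,x\rangle\ge1/2$, and for $h>l$,
\[
A_l-A_h\ge6\theta(h-l)-5\theta\ge\theta(h-l).
\]
In \eqref{eq:gate} we have $(1-p_l)/p_l\ge H_l$. Thus
\begin{equation}\label{eq:S}
\partial_lf\le-\theta S_l+\frac\theta{500}+\frac\theta{10},\qquad
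S_l:=\frac{H_l}2+\pi\sqrt{H_l}\sum_{h>l}(h-l)H_h .
\end{equation}
This also holds if $p_l=1$, since then $H_l=0$, and if $p_l=0$, since then $H_h=0$ for $h>l$.

Let $i$ be the least index with $H_1+\dots+H_i\ge1/2$. Some $p_l$ with $l\le N$ vanishes, so $i\le N$. Also, $\sum_{h\ge i}H_h>1/2$. If $S_l<1/5$ for all $l\le i$, then $H_i<2/5$ and $H_l<4/(25\pi^2(i-l)^2)$ for $l<i$. These bounds give $H_1+\dots+H_i<2/5+2/75<1/2$, a contradiction. Hence some $S_l\ge1/5$, and \eqref{eq:S} proves the claim.\hfill$\blacksquare$

\subsection{The output is almost orthogonal to the Gaussian vectors}

\begin{lemma}\label{lem:align}
With probability at least $1-Ne^{-Q/2}$, the conditions $\mathcal E$ and $z_Q\in\Omega$ together imply $\max_l|\langle w_l,z_Q\rangle|\le\theta$.
\end{lemma}
\textbf{Proof.} Obtain $z'$ from $z_Q$ by setting to zero the entries larger than $\theta$ in absolute value. If $z_Q\in\Omega$, then $\sum_j\phi(z_Q^{(j)})\le224$. By \eqref{eq:phi}, $\|z'\|\le26$ and $\|z_Q-z'\|_1\le672/\theta$. On $\mathcal E$, it follows that $|\langle w_l,z_Q-z'\rangle|\le\theta/2$.

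Fix $l$, and condition on the random seed, all the indices, and all $w_h$ with $h\ne l$. We do not condition on $\mathcal E$. The answer at a point $z$ depends on $w_l$ only through $\langle w_l,z\rangle$. So $z_1,\dots,z_{Q-1},z'$ are $Q$ adaptively chosen measurement vectors for $w_l$. By the fact in Appendix~\ref{app:linear}, $|\langle w_l,z'\rangle|\le\|z'\|\sqrt{Y/d}$, where $Y$ is chi-squared with $Q$ degrees of freedom. We have $\mathbb P(Y>4Q)\le e^{-Q/2}$ and $52\sqrt{Q/d}\le\theta/2$. A union bound over $l$ finishes the proof.\hfill$\blacksquare$

\subsection{The method is unlikely to finish the chain}

\begin{lemma}\label{lem:spike}
Let $j$ be uniform on $\mathbb Z_1^d$ and independent of $w\sim\mathcal N(0,\Id/d)$. If a set $J$ of at most $s$ indices is chosen from $n\le d$ adaptive linear measurements of $w-\theta e_j$, then $\mathbb P(j\in J)\le s/d+\theta\sqrt n/2$.
\end{lemma}
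\textbf{Proof.} We may assume that the measurement vectors $u_1,\dots,u_n$ are orthonormal. Let $\mathbb P_j$ be the law of the outcomes given $j$, and let $\mathbb P_0$ be their law when $w$ itself is measured. Under $\mathbb P_j$, the $h$-th outcome given the past is $\mathcal N(-\theta u_h^{(j)},1/d)$. The chain rule for relative entropy gives
\[
\frac1d\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\theta^2}2\,\mathbb E_0\sum_{h,j}(u_h^{(j)})^2=\frac{\theta^2n}2 .
\]
By the Pinsker and Jensen inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $\theta\sqrt n/2$. Finally, $d^{-1}\sum_j\mathbb P_0(j\in J)\le s/d$.\hfill$\blacksquare$

\medskip
Say that $z$ \emph{passes stage $l$} if $\rho(z)<17$ and $z^{(j_h)}>1$ for all $h\le l$. Let $T_l$ be the first index at which one of $z_1,\dots,z_Q$ passes stage $l$, with $T_l=\infty$ if there is none. Set $T_0=1$.

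\begin{lemma}\label{lem:progress}
We have $\mathbb P(T_N<\infty)\le1/5$.
\end{lemma}
\textbf{Proof.} Let $f^{[l]}$ be $f$ with $p_l$ replaced by zero. The two functions agree at every point that does not pass stage $l$. Hence the runs on $f$ and $f^{[l]}$ agree up to and including the choice of $z_{T_l}$. The value $f^{[l]}(z)$ is determined by $z$, the data $(j_h,w_h)_{h<l}$, and the single number $\langle v_l,z\rangle$.

Condition on the seed and on $(j_h,w_h)_{h<l}$. This fixes $T_{l-1}$ and all answers before that index: for $l=1$ there is nothing to check, and for $l>1$ we apply the previous paragraph to stage $l-1$. Suppose $T_{l-1}<\infty$. In the run on $f^{[l]}$, consider the points with indices from $T_{l-1}$ to $\min\{Q,T_{l-1}+n-1\}$. They are determined by at most $n$ adaptive linear measurements of $v_l$.

Let $J$ contain each $j$ for which one of these points has $\rho(z)<17$ and $z^{(j)}>1$. By \eqref{eq:phi}, $|J|\le864n/\theta$. If $T_l<T_{l-1}+n$, then $j_l\in J$. By Lemma~\ref{lem:spike}, this has conditional probability at most
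\[
864n/(\theta d)+\theta\sqrt n/2\le\theta^2+1/20\le1/10 .
\]
Let $X$ count the stages with $T_{l-1}<\infty$ and $T_l<T_{l-1}+n$. Then $\mathbb EX\le N/10$. If $T_N<\infty$, we have $(N-X)n\le Q-1<Nn/2$, so $X>N/2$. Markov's inequality gives the claim.\hfill$\blacksquare$

\subsection{Completing the proof}

Set $\theta=1000K\eta$. Since $\nabla f_0=\nabla f_1=\nabla f/K$, an $\eta$-FJ point lies in $\Omega$ and has $\|\nabla f\|_\infty\le\theta/1000$. If $T_N=\infty$ and $z_Q\in\Omega$, then $\min_lz_Q^{(j_l)}\le1$. Lemmas~\ref{lem:large}, \ref{lem:align} and \ref{lem:progress} therefore give
\[
\mathbb P\big(z_Q\text{ is an $\eta$-FJ point}\mid\mathcal E\big)\le\frac{1/5+Ne^{-Q/2}}{\mathbb P(\mathcal E)}\le\frac14
\]
for small enough $\theta$. The event $\mathcal E$ is independent of the seed, so the success probability is at most $1/4$ on some fixed problem in $\mathcal E$. That problem is admissible by Lemma~\ref{lem:adm}. Since $Q-1=\Omega(\theta^{-3})$ and $f_1(0)=-4/(5K)$, the theorem follows for small enough $c$ and large enough $C$.\hfill$\blacksquare$

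\end{document}
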